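# Lower Bounds for the Distributed Solution of Generalized Diagonally Dominant Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gaussian belief propagation (BP) solves a generalized diagonally dominant system on a tree in as many iterations as the diameter. This paper asks how fast any distributed algorithm can solve such systems, to constant relative accuracy, on a loopy network with $n$ nodes, diameter $D$ and $O(\log n)$-bit messages. On a network of diameter two, the optimal number of rounds is $\Theta(\kappa)$ when the singular values lie in $[1/\kappa,3]$ and $\kappa$ is at most of order $(n/\log n)^{1/3}$. This is also the cost for arbitrary matrices, and BP is optimal up to a constant factor on the hard instances. For $D$ up to about $n^{2/3}$, there are bounded-degree networks on which systems with condition number $O(n)$ need $\tilde\Omega((nD)^{2/5})$ rounds. Hence the $n^{o(1)}(\sqrt n+D)$ bound known for Laplacian systems does not extend to this class. The same polynomial lower bounds hold for polynomially conditioned positive definite systems that miss walk-summability by an inverse polynomial margin. With no bound on the conditioning, both solving these systems and recognizing them exactly take $\tilde\Omega(n)$ rounds in the worst case. For solving, this is tight up to logarithms when the absolute walk matrix has spectral radius at most $1/2$.**

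## I. Introduction

Many networked estimation problems reduce to a linear system $Ax=b$ in which each node knows one equation and wants one unknown. Gaussian BP is a standard method for this task. Its convergence was proved under diagonal dominance in [2] and under walk-summability in [3]. Zhang, Cai and Fu [1] extended it to non-symmetric generalized diagonally dominant systems. Their algorithm terminates in diameter time on an acyclic graph and converges asymptotically on a loopy one. Their simulations show that loops slow it down, and it is natural to ask whether a better algorithm could avoid this.

For Laplacian systems the answer is largely yes. They can be solved in $n^{o(1)}(\sqrt n+D)$ rounds, which is almost optimal in the worst case [4]. When the topology is known, $n^{o(1)}$ times the shortcut quality of the network suffices [5]. In centralized computation, generalized diagonally dominant systems reduce to diagonally dominant ones, at a cost polylogarithmic in the absolute walk-sums [6]. One might therefore expect the whole class in [1] to be about as easy as Laplacians, at least when $A$ is well conditioned.

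We show that this is false. Well-conditioned generalized diagonally dominant systems can require a number of rounds linear in the condition number on a network of diameter two (Theorem 2). On sparse networks they can require polynomially more than $\sqrt n+D$ rounds (Theorem 3). For symmetric systems, the same difficulty begins just beyond the walk-summability boundary (Theorem 4). Without conditioning, the cost becomes nearly linear in $n$ (Theorem 5). These bounds are unconditional, and they restrict only the length of the messages.

To our knowledge, no lower bound above $\sqrt n+D$ was known for polynomially conditioned systems at constant accuracy. The multi-round bounds in [7] restrict how iterates are formed, and the unrestricted bound there covers one round. The quadratic communication bounds for linear systems in [8] concern exact computation. The hardness results in [9] for small extensions of Laplacians are reductions between centralized problems.

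Our main tool, Theorem 1, concerns two parties who pass a vector through a chain of $d\times d$ rotations. It says that saving even one message costs $\Omega(d^2)$ bits, the order needed to send a whole rotation. The proof follows the round-by-round pattern of pointer chasing [10]; matrix chains over a finite field were treated in [11]. Over the reals, partial knowledge of the vector survives each rotation and can accumulate. The new step is to bound this accumulation. The passage from two parties to sparse networks adapts [12].

## II. Problem Formulation and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes and diameter $D$, and let $\mathcal N_i$ be the set of neighbors of $i$. We consider
$$Ax=b,\qquad A=I-R,\qquad x^*=A^{-1}b,$$
where $r_{ij}=0$ unless $(i,j)\in\mathcal E$. In particular $r_{ii}=0$. A link may carry a zero coefficient (see Remark 1). All entries have absolute value at most $2$ and $O(\log n)$ binary digits after the point.

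Node $i$ knows $\mathcal G$, row $i$ of $A$ and $b_i$. In each round it may send $B=\Theta(\log n)$ bits to each neighbor. Local computation is free and the nodes share random bits. An algorithm *solves* a class of systems if, for each system in the class, the outputs $\hat x_i$ of the nodes satisfy
$$\|\hat x-x^*\|\le\tfrac12\|x^*\| \tag{1}$$
with probability at least $2/3$. Here $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *$A$ is generalized diagonally dominant if $\Lambda^{-1}A\Lambda$ is strictly diagonally dominant by rows for some positive diagonal $\Lambda$. Equivalently, the system is walk-summable: $\rho(\bar R)<1$, where $\bar R=\{|r_{ij}|\}$ [1], [3].*

**Definition 2.** *$A$ is $\kappa$-conditioned if its singular values lie in $[1/\kappa,3]$.*

Throughout, $n$ is sufficiently large and $c,c',c_0,c_1$ are positive constants. A tilde hides powers of $\log n$, and $P_K$ is the orthogonal projection onto a subspace $K$.

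In a two-party protocol between Alice and Bob, an *exchange* is a pair of simultaneous messages. Message lengths are fixed in advance. We use four standard facts.

- **F1.** The inputs that produce a given transcript of a deterministic protocol form a product set. Hence independent inputs remain independent given the transcript. Conditioning further on a function of one input preserves this independence and leaves the law of the other input unchanged.
- **F2** [14, Ch. 5]. Let $\mu$ be Haar measure on $SO(N)$, $N\ge3$, and let $F$ be $L$-Lipschitz in the Frobenius norm. Then $\mu(F\ge\int F\,d\mu+s)\le e^{-cNs^2/L^2}$ for $s>0$.
- **F3.** For probability measures $\nu,\mu$ and bounded $g$, $\int g\,d\nu\le \mathrm{KL}(\nu\|\mu)+\ln\int e^g d\mu$.
- **F4** (large sieve [15]). If the reals $\theta_j$ are $\delta$-separated modulo $1$, then the matrix $\{e^{2\pi i\theta_jk}\}_{j,\,0\le k<Q}$ has squared operator norm at most $Q+1/\delta$.

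## III. Main Result

We first describe the hard systems and prove a two-party bound for them. We then place them on different networks.

### A. Distributed Algorithm and Cascades

**Algorithm 1** (from [1]). Start with $a_{i\to j}(0)=1$ and $b_{i\to j}(0)=b_i$, and iterate
$$a_{i\to j}(k)=1-\sum_{v\in\mathcal N_i\setminus j}\frac{a_{iv}a_{vi}}{a_{v\to i}(k-1)},\qquad b_{i\to j}(k)=b_i-\sum_{v\in\mathcal N_i\setminus j}\frac{a_{iv}b_{v\to i}(k-1)}{a_{v\to i}(k-1)}.$$
The estimate $\hat x_i(k)$ is the second expression divided by the first, with both sums taken over all of $\mathcal N_i$.

A *cascade* has $h$ blocks $\xi_1,\dots,\xi_h$ of $d$ unknowns each, with equations
$$\xi_1=e_1,\qquad \xi_j=O_j\xi_{j-1}\quad(2\le j\le h), \tag{2}$$
where each $O_j$ is orthogonal. Its matrix is $I-S$, where $S$ has the blocks $O_j$ just below the diagonal. Nodes of the network that are not used get the equation $x_i=0$.

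**Lemma 1.** *A cascade is $h$-conditioned and has $\rho(\bar R)=0$. Algorithm 1 solves it exactly in $h$ iterations.*

*Proof.* We have $\|S\|\le1$ and $S^h=0$, so $\|I-S\|\le2$ and $\|(I-S)^{-1}\|\le h$. The matrix $\bar R$ is strictly triangular. Since $a_{ij}a_{ji}=0$ for $i\ne j$, every $a_{i\to j}(k)$ equals $1$, and $b_{i\to j}(k)=\hat x_i(k)$ whenever $a_{ji}\neq0$. Thus $\hat x(k)=\sum_{l\le k}R^lb$. ∎

### B. Communication Analysis for a Chain of Rotations

Let $U_1,\dots,U_p$ be independent Haar elements of $SO(d)$, with $d\ge8$. Alice owns those of odd index and Bob those of even index. Put $x_0=e_1$ and $x_t=U_tx_{t-1}$. Call the party who does not own $U_p$ the *observer*. The observer can learn $x_p$ from $p$ alternating messages, the $t$-th of which describes $x_t$.

**Theorem 1.** *Consider a deterministic protocol with messages $M_1,\dots,M_{p-1}$ of total length $C$ bits, where $M_t$ is sent by the owner of $U_t$. Any unit vector $u$ that the observer then outputs satisfies*
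$$\mathbb E\langle u,x_p\rangle^2\le c_1\,\frac{C+p+d}{d^2}, \tag{3}$$
*where $c_1$ is an absolute constant.*

*Proof.* Write $\Pi_t=(M_1,\dots,M_t)$ and $\Pi=\Pi_{p-1}$. Let $\delta_t=I(U_t;\Pi\mid U_1,\dots,U_{t-1})$, measured in nats. By the chain rule, $\sum_t\delta_t\le C$.

We follow a component of $x_t$ that is spread over many directions, and show that little of it is lost at each step.

*Step 1: the spread component.* Let $\mathcal F_t=\sigma(\Pi_{t-1},U_1,\dots,U_{t-1})$. Starting from $K_1=\{0\}$, define
$$\mathcal H_t=\sigma(\mathcal F_t,U_tP_{K_t}),\qquad v_t=P_{K_t^\perp}x_{t-1},\qquad y_t=U_tP_{K_t}x_{t-1},\qquad z_t=U_tv_t .$$
Let $L_t$ be the span of the eigenvectors of $\Sigma_t=\mathbb E[z_tz_t^T\mid\mathcal H_t]$ whose eigenvalues exceed $8/d$, and put
$$K_{t+1}=L_t+\operatorname{span}(y_t).$$
Both $y_t$ and $K_{t+1}$ are $\mathcal H_t$-measurable, and $\mathcal H_t\subseteq\mathcal F_{t+1}$ for $t<p$. By F1, the two inputs are independent given $\mathcal H_t$. Since $\operatorname{tr}\Sigma_t\le1$, we have $\dim K_{t+1}\le d/8+1\le d/2$.

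Now $x_t=y_t+z_t$ with $y_t\perp z_t$. This gives $\Sigma_ty_t=0$, so $y_t\perp L_t$. Hence $v_{t+1}=z_t-P_{L_t}z_t$, and
$$\mathbb E[v_{t+1}v_{t+1}^T\mid\mathcal H_t]\preceq\frac8dI,\qquad \|v_{t+1}\|^2=\|v_t\|^2-\|P_{L_t}z_t\|^2. \tag{4}$$
Define the loss $\lambda_t=\mathbb E\|P_{L_t}z_t\|^2$. The choice of $L_t$ gives
$$\lambda_t\ge\frac8d\,\mathbb E\dim L_t. \tag{5}$$
Also $\lambda_1=0$, because $\Sigma_1=I/d$.

*Step 2: the loss at a step $t\ge2$.* Condition on $\mathcal J=\sigma(\mathcal H_{t-1},U_tP_{K_t})$. Since $\mathcal H_t=\sigma(\mathcal J,U_{t-1},M_{t-1})$, the pair $(v_t,L_t)$ is now a function of the input of the owner of $U_{t-1}$. By F1, this pair is conditionally independent of $U_t$, and it has the same law as it has given $\mathcal H_{t-1}$. In particular, $\mathbb E[v_tv_t^T\mid\mathcal J]\preceq(8/d)I$.

For a fixed matrix $W$, set
$$F(W)=\left(\mathbb E\left[\|P_{L_t}Wv_t\|^2\,\middle|\,\mathcal J\right]\right)^{1/2}.$$
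This is a seminorm with $F(W)^2\le(8/d)\|W\|_F^2$, so it is $\sqrt{8/d}$-Lipschitz. If $\nu$ is the law of $U_t$ given $\mathcal J$, conditional independence gives $\lambda_t=\mathbb E\int F^2d\nu$.

Let $\mu$ be the uniform measure on the coset $\{W\in SO(d):WP_{K_t}=U_tP_{K_t}\}$. This coset is isometric to $SO(N)$, where $N=d-\dim K_t\ge d/2$. Under $\mu$, the image of a fixed vector of $K_t^\perp$ is uniform on a sphere in an $N$-dimensional subspace. Therefore $m=\int F\,d\mu$ satisfies, by (5),
$$\mathbb E\,m^2\le\mathbb E\int F^2d\mu\le\frac2d\,\mathbb E\dim L_t\le\frac{\lambda_t}4. \tag{6}$$

Next, $\mathcal H_{t-1}\subseteq\sigma(\Pi,U_1,\dots,U_{t-1})$. By convexity, the law of $U_t$ given $\mathcal H_{t-1}$ has expected divergence at most $\delta_t$ from Haar measure. The chain rule for divergence, applied to the map $W\mapsto WP_{K_t}$, then gives
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\delta_t. \tag{7}$$

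Put $Z=\max(F-m,0)$. By F2, $\int e^{c'd^2Z^2}d\mu\le2$ for an absolute $c'>0$. By F3 and (7), $\mathbb E\int Z^2d\nu\le(\delta_t+1)/(c'd^2)$. Since $F^2\le2m^2+2Z^2$, (6) yields
$$\lambda_t\le\frac{\lambda_t}2+\frac{2(\delta_t+1)}{c'd^2},\qquad\text{so}\qquad\lambda_t\le\frac{4(\delta_t+1)}{c'd^2}.$$

*Step 3: the output.* The vector $v_{p+1}$ is an orthogonal projection of the unit vector $x_p$. By (4),
$$\mathbb E\|x_p-v_{p+1}\|^2=\sum_{t=1}^p\lambda_t\le\frac{4(C+p)}{c'd^2}.$$
Given $\mathcal H_p$, the output $u$ is independent of $U_p$, and hence of $v_{p+1}$. So (4) gives $\mathbb E\langle u,v_{p+1}\rangle^2\le8/d$. These two estimates prove (3). ∎

We say that a cascade *realizes the chain* if the following hold.

- For $t=1,\dots,p$ in turn, some consecutive factors $O_j$ depend only on $U_t$ and multiply to $U_t$. All other factors are identities.
- The length $h$ is a multiple of $5$, and the last $4h/5$ blocks, called the *tail*, are copies of $x_p$.

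We round its coefficients toward zero to $O(\log n)$ digits. With enough digits, the system is $2h$-conditioned and its solution moves by at most $0.01\|x^*\|$. The other two claims of Lemma 1 are unaffected.

**Lemma 2.** *Suppose an algorithm solves the rounded cascades that realize the chain. Suppose also that it can be simulated with at most $p-2$ exchanges and $C$ bits, so that the observer learns the outputs on the tail. Then $C+p>c_0d^2$ for all large $d$, where $c_0$ is absolute.*

*Proof.* Any $p-2$ exchanges can be arranged as $p-1$ alternating messages: $M_t$ carries its sender's messages from exchanges $t-1$ and $t$.

Let $x^*$ be the solution before rounding. Its tail blocks have the form $w_jx_p$, with known scalars $w_j$ (here $w_j=1$) satisfying
$$\sum_jw_j^2\ge\tfrac12\|x^*\|^2. \tag{8}$$
The observer forms $\bar x=\sum_jw_j\hat\xi_j/\sum_jw_j^2$. On success, $\|\hat x-x^*\|\le0.55\|x^*\|$, so Cauchy–Schwarz gives $\|\bar x-x_p\|^2\le2(0.55)^2<2/3$. The unit vector $u$ along $\bar x$ then has $\langle u,x_p\rangle^2>1/3$. Some fixed choice of the shared random bits therefore gives $\mathbb E\langle u,x_p\rangle^2\ge2/9$. Now apply (3). ∎

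### C. Round Complexity for Graphs of Diameter Two

For even $n$, let $\mathcal B_n$ consist of two cliques of size $n/2$ joined by a perfect matching.

**Theorem 2.** *There are constants $\kappa_0$ and $c$ such that, for $\kappa_0\le\kappa\le c(n/\log n)^{1/3}$, the optimal number of rounds for solving $\kappa$-conditioned generalized diagonally dominant systems on $\mathcal B_n$ is $\Theta(\kappa)$. The lower bound holds for systems with $\rho(\bar R)=0$ that Algorithm 1 solves exactly within $\kappa$ iterations. The upper bound holds for all $\kappa$-conditioned systems on all graphs.*

*Proof.* Take $p=\lfloor\kappa/30\rfloor$, $h=5(2p+1)$ and $d=\lfloor n/(4h)\rfloor$, so that $2h\le\kappa$. Give one clique to each party, and place $x_0$ in Alice's clique. For each $t$, one block in the owner's clique applies $U_t$, and the next block copies the result across $d$ unused matching links. Place the tail in the observer's clique. The cascade has $hd\le n/4$ unknowns, so it fits.

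An algorithm with at most $p-2$ rounds is simulated with at most $p-2$ exchanges and $pnB$ bits. Lemma 2 then gives $pnB+p>c_0d^2=\Omega(n^2/p^2)$, which is false if $c$ is small. Hence at least $p-1=\Omega(\kappa)$ rounds are needed.

The upper bound is Chebyshev iteration on $H=A^TA$. There is a polynomial $q$ of degree $k=O(\kappa)$ with $|1-sq(s)|\le1/4$ on $[\kappa^{-2},9]$. So $q(H)A^Tb$ has relative error at most $1/4$. A product with $A$ or $A^T$ needs one number per link in each direction. The Chebyshev coefficients of $q$ are $O(\kappa^2)$, and the three-term recurrence amplifies each rounding error by $O(k)$. Thus $O(\log n)$ digits suffice. ∎

The lower bound also holds if every node may broadcast $B$ bits to the whole network in each round, because this only doubles $C$. It therefore covers methods that use global inner products.

### D. Round Complexity for Sparse Loopy Graphs

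We now build a network on which short routes between the parties have low capacity, while routes of high capacity are long.

Start with disjoint graphs $Z_0$ and $Z_\ell$, held by Alice and Bob, where $\ell\ge2$ is even.

1. Join them by internally disjoint paths of $\ell\Delta$ edges each. For $0<k<\ell$, let $Z_k$ consist of the nodes at position $k\Delta$ on these paths.
2. For each $0\le k\le\ell$, enlarge $Z_k$ by a balanced binary tree whose leaves are its present nodes.
3. Add a balanced binary tree, the *highway*, whose leaves are the roots of $Z_0,\dots,Z_\ell$ in order. Subdivide each of its edges into $\Delta$ edges.

The resulting graph has diameter $O(\Delta\log n)$. Steps 2 and 3 increase its size and maximum degree by at most a constant factor.

**Lemma 3.** *Suppose the inputs outside $Z_0\cup Z_\ell$ are public, and let $r\le\ell/2$. With $r$ exchanges of $O(\Delta B\log n)$ bits each, Alice and Bob can compute the states of $Z_0$ and $Z_\ell$, respectively, after $r\Delta$ rounds of any algorithm.*

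*Proof.* Call each $Z_k$ and each branching node of the highway a *site*. Sites are joined by *wires*, which are paths of $\Delta$ edges. Group the rounds into epochs of length $\Delta$.

What a site receives from a wire during epoch $e+1$ depends only on its own transmissions and on those of the far end through round $e\Delta+1$. The latter are determined by the far end's history through epoch $e$. So a site's history can be advanced by one epoch using $O(\Delta B)$ bits per wire, each computed from a neighboring site's earlier history.

Let $\mathcal X_e$ consist of $Z_0,\dots,Z_{\ell-1-e}$ and their highway ancestors. Let $\mathcal Y_e$ consist of $Z_{e+1},\dots,Z_\ell$ and their ancestors. We maintain that Alice knows the histories of $\mathcal X_e$, and Bob those of $\mathcal Y_e$, through epoch $e$. This holds for $e=0$. For $e<\ell/2$, the two sets cover all sites.

Consider a wire into $\mathcal X_{e+1}$ from a site outside $\mathcal X_e$. It must be a highway wire from a child to a parent, and the parent must be an ancestor of $Z_{\ell-2-e}$. There are $O(\log n)$ such wires. Their far ends lie in $\mathcal Y_e$, so Bob can send the required bits. Alice simultaneously does the same for Bob. ∎

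**Theorem 3.** *There is a constant $c$ such that, for every integer $1\le\Delta\le cn^{2/3}$, some graph of bounded degree with $\Theta(n)$ nodes and diameter $O(\Delta\log n)$ has the following property. Solving $O(n)$-conditioned generalized diagonally dominant systems on it requires*
$$\Omega\!\left(\frac{(n\Delta)^{2/5}}{\log^2n}\right) \tag{9}$$
*rounds. This holds even if $\rho(\bar R)=0$ and each equation has at most three unknowns.*

*Proof.* Put
$$d=\lceil(n\Delta)^{1/5}\rceil,\qquad p=\left\lfloor\frac{c_0d^2}{2\Delta}\right\rfloor,\qquad\ell=2p.$$
For small $c$ we have $p\ge4$, and so $p\Delta=\Theta(d^2)$.

By Givens elimination, each $U_t$ is a product of $d(d-1)/2$ rotations in a fixed sequence of coordinate planes. Use one block for each such rotation, placed in the owner's graph. Then copy $x_t$ to the other party's graph along $d$ new paths of length $\ell\Delta$. Place the tail in the observer's graph, and add the trees of steps 2 and 3.

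The network does not depend on the $U_t$ and has bounded degree. The cascade has $h=\Theta(pd^2)$ blocks. Hence the network has $\Theta(pd^3)=\Theta(d^5/\Delta)=\Theta(n)$ nodes, and the system is $O(n)$-conditioned.

Suppose an algorithm takes $T$ rounds. If $T>(p-2)\Delta$, then $T=\Omega(d^2)$ and (9) holds. If $T<\Delta$, no information passes between the two sides, which contradicts Lemma 2 with $C=0$. Otherwise, Lemma 3 simulates the algorithm with $\lceil T/\Delta\rceil\le p-2$ exchanges and $C=O(TB\log n)$ bits. Since $p\le c_0d^2/2$, Lemma 2 gives $C=\Omega(d^2)$, and (9) follows. ∎

The bound exceeds $\sqrt n+D$ by a polynomial factor when $\Delta=n^\gamma$ with $1/4<\gamma<2/3$. For $\Delta\approx\sqrt n$ it is $\tilde\Omega(n^{3/5})$.

### E. Analysis for Symmetric Systems

Polynomially conditioned symmetric systems with $\rho(\bar R)\le1$ reduce to Laplacians, as recalled in Section IV. The next result shows that the constant $1$ cannot be increased.

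**Theorem 4.** *Fix $a>0$. Consider the symmetric positive definite systems that satisfy $\rho(\bar R)\le1+n^{-a}$ and are $O(n^{a+3})$-conditioned. Solving them requires $\Omega((n/\log n)^{1/3})$ rounds on $\mathcal B_n$. For each $\Delta$ as in Theorem 3, the bound (9) also holds for them on some bounded-degree graph with $\Theta(n)$ nodes and diameter $O(\Delta\log n)$.*

*Proof.* Take the unrounded cascade $I-S$ from Theorem 3, or from Theorem 2 with the largest $\kappa$. Give each unknown a twin. The twin sits on a new pendant node in the sparse network, and on an unused node of the same clique in $\mathcal B_n$. Each twin is simulated together with its original, so both simulations remain valid.

Put $\eta=n^{-a-1}$ and $\omega=\sqrt{1-\eta}$, and consider
$$\begin{pmatrix}I-\frac\eta2(S+S^T)&-\omega I\\-\omega I&I\end{pmatrix}\begin{pmatrix}x\\x'\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}. \tag{10}$$
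The entrywise absolute value of $S$ has norm at most $\sqrt d$. So (10) has $\rho(\bar R)\le1+\eta\sqrt d\le1+n^{-a}$.

Eliminating $x'=\omega x$ leaves $\eta Hx=b$, where $H=I-(S+S^T)/2$. Let $\Theta$ be block diagonal with blocks $I,O_2,O_3O_2,\dots$. Then $\Theta^TH\Theta=J\otimes I_d$, where $J$ is the $h\times h$ tridiagonal matrix with diagonal $1$ and off-diagonal $-1/2$. The least eigenvalue of $J$ is $\Theta(h^{-2})$. Hence (10) is positive definite and $O(h^2/\eta)$-conditioned.

The $j$-th entry of $J^{-1}e_1$ is $2(h+1-j)/(h+1)$. So the tail blocks and their twins are known multiples of $x_p$. Their share of the squared norm of the solution is
$$\frac{\sum_{k\le4h/5}k^2}{\sum_{k\le h}k^2}\ge\left(\frac45\right)^3>\frac12,$$
which is (8). Rounding toward zero to enough digits, still $O(\log n)$, preserves the stated properties and moves the solution by at most one percent. The proofs of Lemma 2 and of the two lower bounds now apply unchanged. ∎

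### F. Analysis Without a Conditioning Bound

Without a conditioning bound, short coefficients can encode long numbers. We use the following comparison problem. A related Fourier-analytic bound in fixed dimension appears in [13].

**Lemma 4.** *Let $Q=2^d$. Alice holds $\alpha$ and Bob holds $\beta$, both in $\{0,\dots,Q-1\}^d$. Both know a half-integer $\tau\in(0,dQ^2)$. Deciding whether $s=\langle\alpha,\beta\rangle$ is less than $\tau$, with error at most $1/3$, requires $\Omega(d^2)$ bits in the worst case.*

*Proof.* By repetition, assume that the error is at most $0.01$ and that the protocol uses $C$ bits, including the answer. Since $s$ is an integer, the protocol can handle every non-integer real threshold. Let $P(\alpha,\beta,\tau)\in[-1,1]$ be its expected answer for $\operatorname{sign}(\tau-s)$. Take $\alpha$ and $\beta$ uniform and independent, and define
$$\varphi(t)=\frac{1-\cos t}{\pi t^2}\sin2t=\frac1{2\pi}\int_1^3(1-|\theta-2|)\sin(\theta t)\,d\theta .$$
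The first form gives $\int|\varphi|\le1$ and $\int_{|t|\ge100}|\varphi|\le0.013$. The second gives
$$\int\operatorname{sign}(t)\varphi(t)\,dt=\frac1\pi\int_1^3\frac{1-|\theta-2|}\theta\,d\theta\ge\frac1{2\pi}.$$
Consequently,
$$\int_{-100Q}^{dQ^2+100Q}\mathbb E\left[P(\alpha,\beta,\tau)\,\varphi\!\left(\frac{\tau-s}Q\right)\right]\frac{d\tau}Q\ge\frac1{2\pi}-0.02-0.013>0.1. \tag{11}$$

For $\theta\in[1,3]$, F4 bounds the norm of the $Q\times Q$ matrix $\{e^{-i\theta jk/Q}\}$ by $\sqrt{8Q}$. The matrix $\{e^{-i\theta s/Q}\}_{\alpha,\beta}$ is its $d$-th tensor power. So every product set $E$ satisfies $|\mathbb E[\mathbf 1_Ee^{-i\theta s/Q}]|\le(8/Q)^{d/2}$.

For fixed $\tau$ and fixed random bits, the protocol splits the inputs into at most $2^C$ product sets, each with a constant answer. The left side of (11) is therefore at most $(dQ+200)\,2^C(8/Q)^{d/2}$. This gives $C\ge d^2/2-O(d)$. ∎

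**Theorem 5.** *Make no assumption on the conditioning.*

1. *On every graph, systems with $\rho(\bar R)\le1/2$ can be solved in $O(n\log n)$ rounds.*
2. *Solving systems with $\rho(\bar R)=0$ requires $\Omega(n/\log n)$ rounds on $\mathcal B_n$. It requires $\Omega(n^{2/3}/\log^2n)$ rounds on some bounded-degree graph with $\Theta(n)$ nodes and diameter $O(\log n)$.*
3. *The same two lower bounds hold for deciding whether $A$ is generalized diagonally dominant, with error at most $1/3$ and no promised gap. They hold even if $R\ge0$.*

*Proof.* For the first claim, let $w=(I-\frac32\bar R)^{-1}\mathbf 1$. Then $w\ge\mathbf 1$ and $\bar Rw\le\frac23w$. Since $|\det(I-\frac32\bar R)|\ge4^{-n}$, Cramer's rule gives $\|w\|_\infty\le2^{O(n\log n)}$.

Start from $\hat x=0$, and let each node keep its entry of the residual $r=b-A\hat x$ exactly. In each iteration, node $i$ truncates $r_i$ toward zero to four significant binary digits, or to zero if $|r_i|<2^{-n^2}$. It adds the result to $\hat x_i$ and sends it to its neighbors, using $O(\log n)$ bits. Entrywise,
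$$|r(k+1)|\le\left(\tfrac18I+\bar R\right)|r(k)|+2^{-n^2}\mathbf 1 .$$
Using $|b|\le2w$ and $(I-\bar R)^{-1}w\le3w$, we obtain
$$|\hat x(k)-x^*|\le3\left(2(19/24)^k+5\cdot2^{-n^2}\right)w.$$
If $b\ne0$, then $\|x^*\|\ge n^{-O(1)}$, so $k=O(n\log n)$ gives (1). If $b=0$, the output is exact.

For the lower bounds, let $d$ be a power of two. Write $\alpha_{ik}$ and $\beta_{ik}$ for the $k$-th binary digits of $\alpha_i/Q$ and $\beta_i/Q$. Alice's unknowns satisfy
$$u_k=\tfrac12u_{k-1}\quad(1\le k\le3d),\qquad f_i=\sum_{k=1}^d\alpha_{ik}u_k=\frac{\alpha_i}Qu_0\quad(1\le i\le d).$$
In the same way she forms $f_0=(1-\tau/(dQ^2))u_0$, whose coefficient has at most $3d$ digits. These values are copied to $f_0',\dots,f_d'$ on Bob's side. With $g_{d+1}=0$, his unknowns satisfy
$$g_k=\tfrac12g_{k+1}+\frac1{2d}\sum_{i=1}^d\beta_{ik}f_i'\quad(1\le k\le d),\qquad y=g_1+f_0'.$$
Finally, $y$ is copied to $y'$ on Alice's side. All weights so far are nonnegative, the dependencies are acyclic, and
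$$y'=\left(1+\frac{s-\tau}{dQ^2}\right)u_0. \tag{12}$$

For the second claim, add the equations $u_0=1$, $z_0=y'-u_0$ and $z_k=2z_{k-1}$ for $1\le k\le4d$. The dependencies remain acyclic, so $\rho(\bar R)=0$. We have $|z_{4d}|\ge2^{2d}/(2d)$ and $z_{4d}^2\ge\frac34\sum_kz_k^2$. The other unknowns are polynomially bounded in number and size. Thus $|z_{4d}|>\|x^*\|/2$ for large $d$, and any estimate satisfying (1) reveals the sign of $s-\tau$.

For the third claim, add instead the single equation $u_0=y'$. Every directed cycle now passes through $u_0$. Hence $\det(I-\zeta R)=1-\sum_k\pi_k\zeta^k$, where $\pi_k\ge0$ is the total weight of the cycles of length $k$. So $\rho(R)<1$ if and only if $\sum_k\pi_k<1$. By (12), this holds if and only if $s<\tau$.

Each system has $O(d)$ unknowns and $d+2$ crossing links, so it fits in $\mathcal B_n$ with $d=\Theta(n)$. An algorithm with $T$ rounds then has $TnB=\Omega(n^2)$ by Lemma 4.

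For bounded degree, replace repeated uses of an unknown by trees of copies, and long sums by trees of additions. This takes $O(d^2)$ nodes. Use the network of Section III-D with $d+2$ paths, $\Delta=1$ and $\ell=d^2$. It has $\Theta(d^3)$ nodes. By Lemmas 3 and 4, either $T>d^2/2$ or $TB\log n=\Omega(d^2)$. Taking $d=\Theta(n^{1/3})$ completes the proof. ∎

## IV. Comparison

We first recall why the symmetric walk-summable case is easier, using the scaling method of [6]. Let $A$ be symmetric and $\kappa$-conditioned, with $\kappa=n^{O(1)}$ and $\rho(\bar R)\le1$. Put $W_t=(1+t)I-\bar R$.

If $v>0$ and $W_tv\ge0$, then scaling on both sides by $\operatorname{diag}(v)$ makes $W_t$ and $A+tI$ weakly diagonally dominant. Each is then a Laplacian system on the network with every node doubled [16]. A solver for $W_t$ preconditions $W_{t/2}$, and so provides the next vector $v\approx W_{t/2}^{-1}\mathbf 1$. One starts from $t=2n$ and $v=\mathbf 1$, and stops at $t\approx1/\kappa$, where $A+tI$ preconditions $A$. Thus polylogarithmically many Laplacian solves suffice.

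The table compares the resulting worst-case upper bounds with our lower bounds.

| Systems | $\mathcal B_n$ | Bounded degree, $D=\tilde O(\sqrt n)$ |
|---|---|---|
| Symmetric, $\rho(\bar R)\le1$, polynomially conditioned [4]–[6] | $n^{o(1)}$ | $n^{1/2+o(1)}$ |
| Positive definite, $\rho(\bar R)\le1+n^{-a}$, polynomially conditioned | $\tilde\Omega(n^{1/3})$ | $\tilde\Omega(n^{3/5})$ |
| Non-symmetric, $\rho(\bar R)\le1/2$, polynomially conditioned | $\tilde\Omega(n^{1/3})$ | $\tilde\Omega(n^{3/5})$ |
| Non-symmetric, $\rho(\bar R)\le1/2$, any conditioning | $\tilde\Theta(n)$ | $\tilde\Omega(n^{2/3})$ |

Finding the scaling is not the obstacle. Multiplying block $j$ of a cascade by $(2\sqrt d)^{-j}$ makes every row sum of $\bar R$ at most $1/2$, and every node knows this scaling. The difficulty is that the absolute walk-sums can be exponentially large while the signed ones remain small. Our bounds show that a fast asymptotic rate, such as the one in [1], can coexist with a long transient that no algorithm avoids.

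**Remark 1.** In [1], every link has nonzero coefficients. If floating-point entries with $O(\log n)$-bit exponents are allowed, Theorems 2 and 3 give the same lower bounds under that convention. Replace each zero coefficient on a link by $2^{-n^2}$. The scaling above has range $2^{O(n\log n)}$, so the scaled row sums stay below $3/4$. The solution and the singular values change negligibly.

## V. Conclusion

Generalized diagonal dominance guarantees that BP converges, but on loopy networks it does not guarantee that any fast distributed solver exists. On a network of diameter two, and for condition numbers up to about $n^{1/3}$, these systems are as costly as arbitrary ones. On bounded-degree networks they can be polynomially harder than Laplacian systems. Among polynomially conditioned positive definite systems, $\rho(\bar R)=1$ is a threshold for the worst-case round complexity itself. We do not know whether the exponent $2/5$ in Theorem 3 is optimal, or how far the range of $\kappa$ in Theorem 2 can be extended.

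## References

[1] Z. Zhang, Q. Cai and M. Fu, "Convergence analysis of a new distributed algorithm for networked estimation."

[2] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," Neural Computation, vol. 13, no. 10, pp. 2173–2200, 2001.

[3] D. M. Malioutov, J. K. Johnson and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," J. Mach. Learn. Res., vol. 7, pp. 2031–2064, 2006.

[4] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," Proc. FOCS, 2021.

[5] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic and T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," arXiv:2109.05151.

[6] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, "Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications," Proc. SODA, 2019.

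[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," Proc. NIPS, 2015.

[8] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," Proc. SODA, 2020.

[9] R. Kyng and P. Zhang, "Hardness results for structured linear systems," Proc. FOCS, 2017.

[10] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," SIAM J. Comput., vol. 22, no. 1, pp. 211–219, 1993.

[11] M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra, "Topology dependent bounds for FAQs," Proc. PODS, 2019.

[12] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg and R. Wattenhofer, "Distributed verification and hardness of distributed approximation," SIAM J. Comput., vol. 41, no. 5, pp. 1235–1265, 2012.

[13] H. Hatami, K. Hosseini and S. Lovett, "Sign rank vs discrepancy," Proc. CCC, 2020.

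[14] E. S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[15] H. L. Montgomery and R. C. Vaughan, "The large sieve," Mathematika, vol. 20, pp. 119–134, 1973.

[16] K. D. Gremban, Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems, Ph.D. thesis, Carnegie Mellon University, 1996.
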